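\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short convergence proof for the fast gradient method in network utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for network utility maximization}
\institute{}
\maketitle

\begin{abstract}
This paper revisits Pasechnyuk's theorem on the number of iterations that the primal-dual fast gradient method needs to find nearly optimal and nearly feasible transmission rates in a network. We derive it from one telescoping inequality for the squared norm of the accumulated overload. The argument uses no derivatives, no estimate sequence and no prior bound on the prices. In Euclidean norms it quotes no earlier result and lowers the constants $8\sqrt{13}$ and $2\sqrt{26}$ to $8$. The other norms of the original statement are also treated. That statement contains a misprint and needs further corrections in non-Euclidean norms, as we show on small examples.
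\end{abstract}

\section{Introduction}

The participants of a computer network compete for connections of limited throughput. Since \cite{kelly}, a common way to share the throughput has been to put a price on each connection and let each participant choose the rate that is best for it at these prices. Every revision of the prices costs a round of communication, so one wants to know how many revisions are needed. The main result of Pasechnyuk \cite[Theorem 1]{pas} answers this question for Nesterov's fast gradient method: $O(1/\varepsilon)$ rounds give accuracy $\varepsilon$ for concave utilities, and $O(1/\sqrt{\varepsilon})$ rounds for strongly concave ones.

The proof in \cite{pas}, which develops \cite{vor}, has three stages. First, the dual function is shown to be differentiable with a Lipschitz gradient. Second, an induction compares its values with the minima of an estimate sequence. Third, the error of the rates is extracted by optimizing over an auxiliary price vector. The shortest analyses of this algorithm known to us, \cite[Section 2.3]{nn} and \cite[Theorem 1]{cdg}, have the same stages and rely on \cite{nes,dgn} for the central one. The potential function proof for a related method in \cite[Theorem 4.1]{np} also needs the Lipschitz gradient and an auxiliary price vector. The recent accuracy certificates of \cite{bl} are built on accumulated lower models as well.

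Here we follow instead the squared norm of one vector $z_t$ that the algorithm already computes. The first stage shrinks to completing a square, and the second to a single telescoping inequality. The optimization in the third is no longer needed, because $z_t$ bounds the overload by its very definition.

The ingredients have precedents. For the dual gradient method \emph{without} acceleration, telescoping the squared norm of the prices and reading the overload from them is the drift argument of Yu and Neely \cite[Lemmas 3--6]{yn}; see also \cite[Section 3]{np}. The trial point in Lemma~\ref{lem:step} is Nesterov's \cite{nes}. Summing that lemma gives a form of his excessive gap condition \cite{gap,tsd}, and the inequality of Lemma~\ref{lem:upper} is standard (compare \cite{dgn}). Our contribution is to observe that the drift argument survives acceleration if it is applied to $z_t$ in place of the prices, and that it then gives the whole theorem.

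Sections~\ref{sec:problem} and~\ref{sec:smoothing} set up the problem and its dual. Section~\ref{sec:fgm} proves the theorem for the algorithm of \cite{pas}, whose price updates are Euclidean, and compares it with the printed statement. Section~\ref{sec:norms} deals with the remaining norms. Section~\ref{sec:examples} shows where the printed statement fails. The main proof does not depend on these last two sections.

\section{Problem statement}\label{sec:problem}

A network with $n$ vertices and $m$ connections is given by a nonzero matrix $C\in\{0,1\}^{m\times n}$, with $C_{ji}=1$ when vertex $i$ uses connection $j$, and by throughputs $b\in\mathbb{R}^m_+$. Vertex $i$ transmits at a rate $[x]_i\ge0$ and has a continuous concave utility $u_i:\mathbb{R}_+\to\mathbb{R}$. We assume that the problem
\[
\max_{x\ge0,\ Cx\le b}\Big\{U(x)=\sum_{i=1}^n u_i([x]_i)\Big\}
\]
has a solution $x_*$, and we fix an accuracy $\varepsilon>0$. Inequalities between vectors and the positive part $(\cdot)_+$ are componentwise. We call $(Cx-b)_+$ the overload.

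Rates are measured in $\|\cdot\|_p$ and prices in $\|\cdot\|_q$, where $p,q\in[1,2]$. The conjugate exponents are $p^*,q^*$, and
\[
\|C\|_{p,q}=\max\{\langle\lambda,Cx\rangle:\ \|x\|_p=\|\lambda\|_q=1\}.
\]

\section{Dual smoothing}\label{sec:smoothing}

A function $f$ is $\sigma$-strongly concave in a norm $\|\cdot\|$ if
\[
f(\theta x'+(1-\theta)x)\ge\theta f(x')+(1-\theta)f(x)+\tfrac{\sigma}{2}\theta(1-\theta)\|x'-x\|^2
\]
for all $x,x'$ and $\theta\in[0,1]$. For $\sigma>0$, a continuous function of this kind has a unique maximizer $x$ on the nonnegative orthant. Bounding the left side by $f(x)$, dividing by $\theta$ and letting $\theta\to0$ gives
\begin{equation}\label{eq:growth}
f(x')\le f(x)-\tfrac{\sigma}{2}\|x'-x\|^2\qquad\text{for all }x'\ge0.
\end{equation}

As in \cite{pas}, the method is applied to a function $F$ that is $\sigma$-strongly concave in $\|\cdot\|_p$. There are two cases.
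\begin{itemize}
\item[(A)] \emph{Concave utilities.} Let $p>1$, and take $\bar x$ and $R_p>0$ with $\|x_*-\bar x\|_p\le R_p$. Put
\[
F(x)=U(x)-\frac{\varepsilon}{2R_p^2}\|x-\bar x\|_p^2,\qquad \sigma=\frac{(p-1)\varepsilon}{R_p^2}.
\]
\item[(B)] \emph{Strongly concave utilities.} If $U$ is $\mu$-strongly concave in $\|\cdot\|_p$ with $\mu>0$, put $F=U$ and $\sigma=\mu$.
\end{itemize}
Case (A) uses the fact that $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\|\cdot\|_r$ for $1<r\le2$ \cite{bcl}. This is the only result we quote, and for $r=2$ it is an identity. In both cases
\begin{equation}\label{eq:bias}
F\le U,\qquad F(x_*)\ge U(x_*)-\varepsilon/2.
\end{equation}

For prices $\lambda\in\mathbb{R}^m_+$ define
\[
\Lag(x,\lambda)=F(x)+\langle\lambda,b-Cx\rangle,\qquad \varphi(\lambda)=\max_{x\ge0}\Lag(x,\lambda),
\]
and let $x(\lambda)$ be the maximizer. We keep the assumption of \cite{pas} that $\varphi$ has a minimizer $\lambda_*$ on $\mathbb{R}^m_+$, and that $R_q>0$ bounds both it and the initial prices $\lambda_0\ge0$:
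\[
\|\lambda_*\|_q\le R_q,\qquad\|\lambda_0\|_q\le R_q.
\]
Finally, put $L=\|C\|_{p,q}^2/\sigma$.

\begin{lemma}\label{lem:upper}
For all $\lambda,y\ge0$ we have $\varphi(y)\le\Lag(x(\lambda),y)+\frac L2\|y-\lambda\|_q^2$.
\end{lemma}
\begin{proof}
Let $x=x(\lambda)$, $x'=x(y)$ and $d=\|x'-x\|_p$. By \eqref{eq:growth} for $\Lag(\cdot,\lambda)$,
\begin{align*}
\varphi(y)-\Lag(x,y)&=\Lag(x',\lambda)-\Lag(x,\lambda)+\langle y-\lambda,C(x-x')\rangle\\
&\le-\tfrac{\sigma}{2}d^2+\|C\|_{p,q}\|y-\lambda\|_q\,d\ \le\ \tfrac L2\|y-\lambda\|_q^2.
\end{align*}
The last step maximizes the quadratic in $d$. \qed
\end{proof}

\section{Fast gradient method}\label{sec:fgm}
\subsection{Theoretical guarantees}

In this section $q=2$ and $\|\cdot\|=\|\cdot\|_2$.

\begin{algorithm}[H]
\caption{Primal-dual fast gradient method \cite{nes,pas}}\label{alg}
\begin{algorithmic}[1]
\Require $\lambda_0\ge0$; weights $\alpha_t=\frac{t+1}{2}$ and $A_t=\sum_{k=0}^t\alpha_k=\frac{(t+1)(t+2)}{4}$
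\For{$t=0,1,\dots,N$}
\State $x_t=x(\lambda_t)$, \quad $g_t=b-Cx_t$
\State $y_t=(\lambda_t-g_t/L)_+$
\State $z_t=(w_t)_+$, where $w_t=\lambda_0-\frac1L\sum_{k=0}^t\alpha_kg_k$
\State $\lambda_{t+1}=(\alpha_{t+1}z_t+A_ty_t)/A_{t+1}$
\EndFor
\State\Return $\hat x_N=\frac{1}{A_N}\sum_{t=0}^N\alpha_tx_t$
\end{algorithmic}
\end{algorithm}

Set $A_{-1}=0$ and $y_{-1}=z_{-1}=w_{-1}=\lambda_0$, so that lines 4 and 5 also hold for $t=-1$.

\begin{lemma}\label{lem:step}
For every $t\ge0$,
\[
A_t\varphi(y_t)+\tfrac L2\|z_t\|^2\le A_{t-1}\varphi(y_{t-1})+\tfrac L2\|z_{t-1}\|^2+\alpha_tF(x_t).
\]
\end{lemma}
\begin{proof}
The point $y_t$ minimizes over $y\ge0$ the upper bound $\Lag(x_t,y)+\frac L2\|y-\lambda_t\|^2$ of Lemma~\ref{lem:upper}. Compare it with the trial point $v=(\alpha_tz_t+A_{t-1}y_{t-1})/A_t\ge0$. Since $v-\lambda_t=\alpha_t(z_t-z_{t-1})/A_t$ and $\alpha_t^2\le A_t$,
\begin{align}
A_t\varphi(y_t)&\le A_t\Lag(x_t,v)+\tfrac L2\|z_t-z_{t-1}\|^2\notag\\
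&\le A_{t-1}\varphi(y_{t-1})+\alpha_tF(x_t)+\alpha_t\langle g_t,z_t\rangle+\tfrac L2\|z_t-z_{t-1}\|^2.\label{eq:trial}
\end{align}
The second line holds because $\Lag(x_t,\cdot)$ is affine and $\Lag(x_t,y_{t-1})\le\varphi(y_{t-1})$. Now $\alpha_tg_t=L(w_{t-1}-w_t)$, while $w_{t-1}\le z_{t-1}$ and $\langle w_t,z_t\rangle=\|z_t\|^2$. Hence
\begin{equation}\label{eq:drift}
\alpha_t\langle g_t,z_t\rangle\le L\langle z_{t-1}-z_t,z_t\rangle=\tfrac L2\big(\|z_{t-1}\|^2-\|z_t\|^2-\|z_t-z_{t-1}\|^2\big).
\end{equation}
Substitute this into \eqref{eq:trial}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
The output of Algorithm~\ref{alg} satisfies
\[
U(x_*)-U(\hat x_N)\le\varepsilon,\qquad\|(C\hat x_N-b)_+\|\le\frac{\varepsilon}{4R_q}
\]
whenever $N\ge\lfloor8R_q\sqrt{L/\varepsilon}\rfloor$. In cases (A) and (B) this condition reads, respectively,
\[
N\ge\left\lfloor\frac{8R_qR_p\|C\|_{p,2}}{\sqrt{p-1}\;\varepsilon}\right\rfloor,\qquad
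N\ge\left\lfloor\frac{8R_q\|C\|_{p,2}}{\sqrt{\mu\varepsilon}}\right\rfloor.
\]
\end{theorem}
\begin{proof}
Put $\beta=L/A_N$, so that $\beta\le4L/(N+1)^2\le\varepsilon/(16R_q^2)$. Sum Lemma~\ref{lem:step} over $t=0,\dots,N$. As $F$ is concave and $\varphi(\lambda_*)\le\varphi(y_N)$,
\begin{equation}\label{eq:sum}
\varphi(\lambda_*)-F(\hat x_N)\le\tfrac{\beta}{2}\big(\|\lambda_0\|^2-\|z_N\|^2\big).
\end{equation}
We have $\varphi(\lambda_*)\ge\Lag(x_*,\lambda_*)\ge F(x_*)$. So \eqref{eq:sum} and \eqref{eq:bias} give $U(x_*)-U(\hat x_N)\le\varepsilon/2+\varepsilon/32$.

For the overload, line 4 of the algorithm says that
\begin{equation}\label{eq:overload}
C\hat x_N-b=\beta(w_N-\lambda_0)\le\beta(z_N-\lambda_0).
\end{equation}
Since $\varphi(\lambda_*)\ge\Lag(\hat x_N,\lambda_*)$, the left side of \eqref{eq:sum} is therefore at least $\beta\langle\lambda_*,\lambda_0-z_N\rangle$. The resulting inequality rearranges to $\|z_N-\lambda_*\|\le\|\lambda_0-\lambda_*\|$. By \eqref{eq:overload} again,
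\[
\|(C\hat x_N-b)_+\|\le\beta\|z_N-\lambda_0\|\le2\beta\|\lambda_0-\lambda_*\|\le4\beta R_q\le\frac{\varepsilon}{4R_q},
\]
as required. \qed
\end{proof}

For comparison, \cite[Theorem 1]{pas} asserts the same two bounds, with the overload measured in $\|\cdot\|_q$, as soon as $N$ reaches
\begin{equation}\label{eq:printed}
\left\lfloor8\sqrt{13}\,R_qR_p\frac{\|C\|_{p,q}}{\varepsilon}\right\rfloor\qquad\text{or}\qquad
\left\lfloor2\sqrt{26}\sqrt{R_qR_p}\,\frac{\|C\|_{p,q}}{\sqrt{\mu\varepsilon}}\right\rfloor
\end{equation}
in the concave and strongly concave cases, respectively. The factor $\sqrt{R_qR_p}$ is a misprint for $R_q$: the last inequality of the proof in \cite{pas} gives $R_q$, and Example~\ref{ex:ones} refutes the printed version. With this repaired, Theorem~\ref{thm:main} contains both claims for $p=q=2$, with smaller constants.

For $p<2$ in case (A), the constant $L$ of \cite{pas} lacks the factor $1/(p-1)$. It is then not the Lipschitz constant that it is meant to be (Example~\ref{ex:identity}). We use the corrected $L$ and claim nothing about the method run with the smaller one.

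\subsection{Interpretation}

The $j$-th component of $L(w_t-\lambda_0)$ is the weighted traffic offered to connection $j$ so far, minus the traffic it could carry. Thus $Lz_t$ is a backlog, which each connection can maintain from the rates of its own vertices. The proof shows that the backlog stays bounded while the total weight $A_N$ grows like $N^2$. This is why the average overload is $O(N^{-2})$.

Apart from $z_t\ge0$, we used only \eqref{eq:drift} and $z_N\ge w_N$. Both also hold for the ordinary queue recursion $z_t=(z_{t-1}-\alpha_tg_t/L)_+$, so Theorem~\ref{thm:main} covers that variant of the method too.

\section{Other norms}\label{sec:norms}

For $q<2$, the analysis in \cite{pas} treats $y_t$ and $z_t$ as minimizers of models built on $\|\cdot\|_q^2$. We make this explicit for $1<q\le2$, restoring the factor $q-1$:
\begin{equation}\label{eq:qsteps}
\begin{aligned}
y_t&=\arg\min_{\lambda\ge0}\Big\{\langle g_t,\lambda\rangle+\frac L2\|\lambda-\lambda_t\|_q^2\Big\},\\
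z_t&=\arg\min_{\lambda\ge0}\Big\{h_t(\lambda)=\sum_{k=0}^t\alpha_k\langle g_k,\lambda\rangle+\frac{L}{2(q-1)}\|\lambda-\lambda_0\|_q^2\Big\}.
\end{aligned}
\end{equation}
For $q=2$ these are lines 3 and 4 of Algorithm~\ref{alg}. For $q<2$ the formula $z_t=(w_t)_+$ is lost, and the usual estimate from \cite{nes} takes the place of \eqref{eq:drift}.

\begin{theorem}\label{thm:q}
Let $1<q\le2$ and $N\ge\lfloor8R_q\sqrt{L/((q-1)\varepsilon)}\rfloor$. With the steps \eqref{eq:qsteps}, in both cases (A) and (B),
\[
U(x_*)-U(\hat x_N)\le\varepsilon,\qquad\|(C\hat x_N-b)_+\|_{q^*}\le\frac{\varepsilon}{4R_q}.
\]
\end{theorem}
\begin{proof}
Put $\beta=L/((q-1)A_N)\le\varepsilon/(16R_q^2)$. The derivation of \eqref{eq:trial} is valid in $\|\cdot\|_q$. Since $h_{t-1}$ is $L$-strongly convex, \eqref{eq:growth} bounds the last two terms of \eqref{eq:trial} by $h_t(z_t)-h_{t-1}(z_{t-1})$. Sum over $t$, using $h_{-1}(z_{-1})=0$ and $h_N(z_N)\le h_N(\lambda)$:
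\[
\varphi(\lambda_*)-F(\hat x_N)\le\langle\lambda,b-C\hat x_N\rangle+\tfrac{\beta}{2}\|\lambda-\lambda_0\|_q^2\qquad\text{for all }\lambda\ge0.
\]
Taking $\lambda=0$ gives the utility bound as before. Next let $\rho=\|(C\hat x_N-b)_+\|_{q^*}$, and choose $a\ge0$ with $\|a\|_q\le1$ and $\langle a,C\hat x_N-b\rangle=\rho$. Taking $\lambda=\lambda_*+2R_qa$ and using $\varphi(\lambda_*)\ge\Lag(\hat x_N,\lambda_*)$, we get $2R_q\rho\le\frac{\beta}{2}(4R_q)^2$. Thus $\rho\le4\beta R_q\le\varepsilon/(4R_q)$. \qed
\end{proof}

In particular, the first count in \eqref{eq:printed} suffices whenever $(p-1)(q-1)\ge1/13$. To bound the overload in $\|\cdot\|_q$ itself, use $\|\cdot\|_q\le m^{2/q-1}\|\cdot\|_{q^*}$ and $\rho\le4\beta R_q$. It is then enough to multiply the number under the floor sign by $m^{1/q-1/2}$. Example~\ref{ex:ones} shows that this power of $m$ cannot be lowered.

There remain the endpoints $q=1$ and, in case (A), $p=1$. Run the method with the exponent $1$ replaced by $r=1+1/\ln d$, where $d$ is the larger of $3$ and the dimension of the space concerned. Since $\|\cdot\|_r\le\|\cdot\|_1\le e\|\cdot\|_r$, a radius in $\|\cdot\|_1$ is also a radius in $\|\cdot\|_r$, and the norm of $C$ grows by at most a factor $e$. Also $\|\cdot\|_\infty\le\|\cdot\|_{r^*}$. The theorems therefore hold with $e\sqrt{\ln d}$ in place of $1/\sqrt{p-1}$ or $1/\sqrt{q-1}$.

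\section{Counterexamples}\label{sec:examples}

Two networks explain the differences between our statements and the printed one. In both, $\lambda_0=0$, $\bar x=0$ and $R_p=1$. We write $\one$ for a vector of ones.

\begin{example}\label{ex:ones}
Let all entries of $C$ equal $1$, and let $b=\delta\one$ with $0<\delta<1$. Take $u_i(\xi)=s(\xi-\xi^2/2)$, $F=U$ and $\varepsilon=\mu=s>0$. Then $\|C\|_{p,q}=n^{1/p^*}m^{1/q^*}$. The function $\varphi$ depends only on the sum of the prices and increases once this sum exceeds $s$. So it has a minimizer with equal components, each at most $s/m$, and we may take $R_q=sm^{-1/q^*}$.

The first rate vector is $x_0=\one$. Whatever the later prices are, each component of $C\hat x_N-b$ is at least $\frac{2n}{(N+1)(N+2)}-\delta$. Hence a count $N$ that guarantees $\|(C\hat x_N-b)_+\|_q\le\varepsilon/(4R_q)$ for all $\delta$ must satisfy
\begin{equation}\label{eq:necessary}
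(N+1)(N+2)\ge8nm^{2/q-1}.
\end{equation}
The counts \eqref{eq:printed} do not depend on $\delta$, and they violate \eqref{eq:necessary} in three ways.
\begin{enumerate}
\item For $m=n=1$ and $s>104$, the second count is $\lfloor\sqrt{104/s}\rfloor=0$. So the factor $\sqrt{R_qR_p}$ is wrong. With $R_q$ in its place, the count becomes $\lfloor2\sqrt{26}\,n^{1/p^*}\rfloor$.
\item For $m=1$ and $p<2$, this repaired count is $o(\sqrt n)$. So $\mu$ must be the modulus of $U$ in $\|\cdot\|_p$, as in case (B). The modulus of the individual $u_i$ is not enough.
\item For $n=1$, the repaired count is $10$. The same $F$ arises in case (A) from $U(x)=sx$, for which the first count is $28$. Both violate \eqref{eq:necessary} when $q<2$ and $m$ is large. So these counts cannot control the overload in $\|\cdot\|_q$.
\end{enumerate}
\end{example}

\begin{example}\label{ex:identity}
Let $C$ be the $n\times n$ identity matrix, $b=\one/n$, $u_i(\xi)=\xi$, $q=2$ and $\varepsilon=1/2$. Regularization gives $F(x)=U(x)-\frac14\|x\|_p^2$ and
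\[
\varphi(\lambda)=\langle b,\lambda\rangle+\|(\one-\lambda)_+\|_{p^*}^2.
\]
Here $\|C\|_{p,2}=1$, so \cite[Lemma 1]{pas} asserts that $\nabla\varphi$ is $2$-Lipschitz. But for $n=2$ and $1<p<2$, the second derivative of $\varphi$ at $\one/2$ along $(1,-1)/\sqrt2$ is $2^{2/p^*}(p^*-1)>2$.

For $p=1$, no choice of $L$ saves the printed claim. We have $\lambda_*=\one/2$, so we may take $R_q=\sqrt n$, and the first count in \eqref{eq:printed} is $N=\lfloor16\sqrt{13n}\rfloor$. As $F$ depends only on the total rate, $x(\lambda)$ can always be chosen with at most one nonzero component. Then $\hat x_N$ has at most $N+1$ of them. If the overload bound holds, then
\[
U(\hat x_N)\le\frac{N+1}{n}+\sqrt n\,\|(\hat x_N-b)_+\|_2\le\frac{N+1}{n}+\frac18.
\]
For large $n$ this is less than $U(x_*)-\varepsilon=1/2$.
\end{example}

\section*{Conclusion}

In one iteration of the primal-dual fast gradient method, the quantity $A_t\varphi(y_t)+\frac L2\|z_t\|_2^2$ grows by at most $\alpha_tF(x_t)$. Summing this and evaluating the Lagrangian at $x_*$ bounds the loss of utility. Evaluating it at $\hat x_N$ bounds the overload. This proves the theorem of \cite{pas} in Euclidean norms, with its misprint repaired and with smaller constants. Changing one estimate gives a corrected version in the other norms.

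\begin{thebibliography}{99}

\bibitem{bcl} Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. \textbf{115}, 463--482 (1994)

\bibitem{bl} Burns, M.X., Liang, J.: Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321 (2026)

\bibitem{cdg} Chernov, A., Dvurechensky, P., Gasnikov, A.: Fast primal-dual gradient method for strongly convex minimization problems with linear constraints. arXiv:1605.02970 (2016)

\bibitem{dgn} Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. \textbf{146}, 37--75 (2014)

\bibitem{kelly} Kelly, F.P., Maulloo, A.K., Tan, D.K.H.: Rate control for communication networks: shadow prices, proportional fairness and stability. J. Oper. Res. Soc. \textbf{49}(3), 237--252 (1998)

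\bibitem{nn} Necoara, I., Nedelcu, V.: Rate analysis of inexact dual first order methods: application to distributed MPC for network systems. arXiv:1302.3129 (2013)

\bibitem{np} Necoara, I., Patrascu, A.: Iteration complexity analysis of dual first order methods for conic convex programming. arXiv:1409.1462 (2014)

\bibitem{gap} Nesterov, Yu.: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. \textbf{16}(1), 235--249 (2005)

\bibitem{nes} Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. \textbf{103}(1), 127--152 (2005)

\bibitem{pas} Pasechnyuk, D.: Network utility maximization by updating individual transmission rates. arXiv:2106.14092 (2021)

\bibitem{tsd} Tran Dinh, Q., Savorgnan, C., Diehl, M.: Combining Lagrangian decomposition and excessive gap smoothing technique for solving large-scale separable convex optimization problems. arXiv:1105.5427 (2011)

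\bibitem{vor} Vorontsova, E.A., Gasnikov, A.V., Dvurechensky, P.E., Ivanova, A.S., Pasechnyuk, D.A.: Numerical methods for the resource allocation problem in a computer network. Zh. Vychisl. Mat. Mat. Fiz. \textbf{61}(2), 312--344 (2021). arXiv:1909.13321

\bibitem{yn} Yu, H., Neely, M.J.: On the convergence time of dual subgradient methods for strongly convex programs. arXiv:1503.06235 (2015)

\end{thebibliography}
\end{document}
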